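# Predicting Many Properties by Counting Pauli Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Kueng and Preskill proved that order $\log M$ randomized measurements suffice to predict $M$ linear functions of a quantum state. The cost per target is governed by its Hilbert–Schmidt norm (Clifford measurements) or its locality (Pauli measurements). We give a short, self-contained proof of this theorem with no loss in the constants. The Clifford bound follows from one elementary count, used twice. The Pauli bound follows from the row sums of a $4\times4$ matrix. Unitary designs and representation theory are not needed. We also derive the matching lower bounds from Cauchy–Schwarz, without entropies. As a by-product, the factor $4^k$ for $k$-local observables improves to $(13/4)^k$.

---

An experiment rarely calls for a complete description of a quantum state. A list of expectation values is usually enough, and Aaronson showed that such a list can be far cheaper to learn [2]. The *classical shadows* of Huang, Kueng and Preskill (HKP) [1] achieve this with single-copy measurements, performed before the list is chosen.

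Their guarantee has two layers. A short statistical argument bounds the number of measurements in terms of a *shadow norm*. Nearly all of the work goes into bounding that norm. For Clifford measurements, HKP invoke the theorem that the Clifford group is a unitary 3-design [3–5] and then evaluate a third Haar moment. For Pauli measurements, they combine the same moments with a resummation over a partial order on Pauli strings. Both routes remain in use [6, 7], and the second is still described as technically demanding [8].

This paper replaces both. A Clifford measurement reveals the values of a random set of commuting Pauli strings, so its variance depends only on how often two strings are revealed together. That observation is known [9], and we reprove it in a few lines. Our point is that each of the two norm bounds then takes one more elementary step. The main text explains the argument, and the Supplementary Information contains complete proofs.

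## Procedure

Let $\rho$ be an unknown state of $n$ qubits and put $d=2^n$. Draw a unitary $U$ from a fixed, tomographically complete ensemble and measure $U\rho U^\dagger$ in the computational basis. If the outcome is $b$, record $|v\rangle=U^\dagger|b\rangle$. The measurement channel and the resulting snapshot are

$$
\mathcal M(A)=\mathbb E_U\sum_b\langle v|A|v\rangle\,|v\rangle\langle v|,
\qquad
\hat\rho=\mathcal M^{-1}(|v\rangle\langle v|). \tag{1}
$$

A classical shadow is a list of independent snapshots. To predict $\operatorname{tr}(O\rho)$, divide the list into $K$ batches of size $N$, average $\hat o=\operatorname{tr}(O\hat\rho)$ within each batch, and return the median of these averages.

For *random Clifford measurements*, $U$ is uniform in the $n$-qubit Clifford group. For *random Pauli measurements*, $U$ is a tensor product of independent, uniform single-qubit Clifford gates.

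## Performance guarantees

**Theorem 1** (HKP; informal version). *A classical shadow of size $\mathcal O(\log(M)\max_i\|O_i\|_{\rm shadow}^2/\epsilon^2)$ predicts $M$ expectation values $\operatorname{tr}(O_i\rho)$ to within $\epsilon$. For random Clifford measurements, the squared norm may be replaced by $3\operatorname{tr}(O_i^2)$. For random Pauli measurements and observables on $k$ qubits each, it may be replaced by $4^k\|O_i\|_\infty^2$, or by $3^k\|O_i\|_\infty^2$ for tensor products.*

Here is the mechanism. Write $O=\sum_Pa_PP$ in the Pauli basis, and let $L$ be the set of strings that $U$ diagonalizes. The second moment of $\hat o$ is the expectation value of

$$
\Gamma(O)=\sum_{P,Q}F_{PQ}\,a_Pa_Q\,PQ,
\qquad
F_{PQ}=\frac{\Pr[P,Q\in L]}{\Pr[P\in L]\,\Pr[Q\in L]}. \tag{2}
$$

This is the expansion of $O^2$ with its terms reweighted.

*Random Clifford measurements.* All pairs of distinct, commuting, non-identity strings receive the same weight. Anticommuting pairs cancel in $O^2$ anyway. For traceless $O$, the operator $\Gamma(O)$ is therefore a combination of $O^2$ and the identity.

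*Random Pauli measurements.* On $k$ qubits, $F$ is the $k$-th tensor power of a nonnegative matrix whose rows sum to $4$. This gives $4^k$.

Supplementary Sections 1 and 3 give the detailed statements and proofs.

## Matching lower bounds

**Theorem 2** (HKP; informal version). *Suppose single-copy measurements are fixed in advance and $M$ is not too large. Predicting arbitrary lists of $M$ observables with $\operatorname{tr}(O_i^2)\le B$ takes $\Omega(B\log(M)/\epsilon^2)$ copies. With local measurements, predicting arbitrary lists of bounded $k$-local observables takes $\Omega(3^k\log(M)/\epsilon^2)$ copies.*

HKP prove this through a three-party communication protocol and Fano's inequality. We instead compare $M$ states directly with the maximally mixed state. Correct predictions for different states are disjoint events, and Cauchy–Schwarz turns this disjointness into the factor $\log M$. The details are in Supplementary Section 4.

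## Outlook

Formula (2) also narrows the gap between $3^k$ and $4^k$ left in [1]. Supplementary Section 3D shows that $\|O\|_{\rm shadow}^2\le(13/4)^k\|O\|_\infty^2$ for every $k$-local observable, and that the base cannot be lowered to $3$. The best base is not determined here. Neither do we revisit the separate results of [1] on nonlinear functions.

---

# Supplementary information

Logarithms are natural, observables are Hermitian, and $\|\cdot\|_\infty$ is the operator norm.

## 1. General framework

### A. Snapshots and the shadow norm

By (1), $\operatorname{tr}(A'\mathcal M(A))=\mathbb E_U\sum_b\langle v|A|v\rangle\langle v|A'|v\rangle$. This form is symmetric, and tomographic completeness makes it positive definite on Hermitian matrices. So $\mathcal M$ is self-adjoint and invertible, and

$$
\hat o=\langle v|\mathcal M^{-1}(O)|v\rangle .
$$

Write $\mathbb E_\sigma$ for the average over $U$ and $b$ when the measured state is $\sigma$. The shadow norm of [1] is

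$$
\|O\|_{\rm shadow}^2=\max_\sigma\mathbb E_\sigma[\hat o^2].
$$

Born's rule gives $\mathbb E_\rho|v\rangle\langle v|=\mathcal M(\rho)$, so $\mathbb E_\rho\hat o=\operatorname{tr}(O\rho)$. Since $\mathcal M(\mathbb I)=\mathbb I$, the estimator of $O-c\mathbb I$ is $\hat o-c$. Hence, for every real $c$,

$$
\operatorname{Var}[\hat o]\le\mathbb E_\rho(\hat o-c)^2\le\|O-c\mathbb I\|_{\rm shadow}^2. \tag{S1}
$$

### B. Predicting linear functions

**Theorem S1** (detailed version of Theorem 1). *Fix a tomographically complete ensemble, observables $O_1,\dots,O_M$, real numbers $c_1,\dots,c_M$, and $\epsilon,\delta\in(0,1]$. Let $K$ and $N$ be positive integers with*

$$
K\ge\log(M/\delta),\qquad N\ge\frac{34}{\epsilon^2}\max_i\|O_i-c_i\mathbb I\|_{\rm shadow}^2 .
$$

*For every state $\rho$, with probability at least $1-\delta$, all $M$ median-of-means predictions from $NK$ snapshots have error at most $\epsilon$.*

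The statement in [1] is the case $c_i=\operatorname{tr}(O_i)/d$ and $K=2\log(2M/\delta)$. Propositions S1 and S2 below supply the norm bounds.

*Proof.* Fix $i$. By (S1) and Chebyshev's inequality, each batch average errs by more than $\epsilon$ with probability at most $1/34$. If the median does so, then so do all batches in some set of at least $K/2$ batches. There are at most $2^K$ such sets, and the batches are independent. The probability is therefore at most $2^K34^{-K/2}\le e^{-K}\le\delta/M$, where we used $4e^2<34$. Sum over $i$. ∎

## 2. Related work

*Median of means.* Section 1 is the statistical argument of HKP, with the standard median-of-means estimate [10] proved directly. No novelty is claimed for it.

*Pauli expansions.* The closest earlier work is that of Bertoni et al. [9]. They prove formula (2) (their Lemma 1 and Theorem 7), obtain $\Pr[P\in L]=1/(d+1)$ by counting, and use these tools to study shallow circuits. The Pauli-diagonal form of $\mathcal M$ also appears in Bu et al. [11]. Cho, Oh and Kim bound pair probabilities for two-layer circuits [12]. In statistics, weighting by inverse inclusion probabilities goes back to Horvitz and Thompson [13].

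*Clifford designs.* The 3-design proofs of Webb and Zhu [3, 4] use the action of the Clifford group on pairs of Pauli strings. Kueng and Gross [5] use a recursion in the number of qubits. The pair probability in Section 3B is a standard quantity of that symplectic geometry. Our derivation needs only the action on a single string, and it passes from the count to the variance without any third-moment operator.

*Local observables.* The entries of the matrix $f$ in Section 3C appear in [1], where they are computed case by case from design identities. The row-sum estimate is the classical Schur test. It replaces the partial-order resummation of [1], which is also followed in [7]. I am not aware of an earlier statement of the results in Section 3D.

*Lower bounds.* Lowe and Nayak [14] simplified single-copy lower bounds using the $\chi^2$-divergence, and chose a random packing after fixing the measurements. We borrow both ideas. Their proofs still use Fano's inequality and a concentration theorem for projector overlaps [15], and ours uses neither. Lemma S3 is a variant of classical $\chi^2$ bounds for testing many hypotheses [16]. Averages of $\langle v|P|v\rangle^2$ play the same role in Chen, Gong and Ye [17] and, for local measurements, in Xu et al. [18].

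## 3. Computations and proofs for the shadow norm

### A. Background: the strings revealed by a Clifford measurement

Pauli strings are the elements of $\{\mathbb I,X,Y,Z\}^{\otimes n}$. Any two commute or anticommute, and Clifford conjugation permutes them up to sign. Every observable has an expansion $O=\sum_Pa_PP$ with real coefficients, and

$$
\sum_Pa_P^2=\operatorname{tr}(O^2)/d\le\|O\|_\infty^2. \tag{S2}
$$

For a Clifford unitary $U$, let $L=\{P: UPU^\dagger\text{ is diagonal}\}$. Up to signs, $L=U^\dagger\{\mathbb I,Z\}^{\otimes n}U$. It therefore consists of $d$ commuting strings, including $\mathbb I$, and is closed under multiplication up to sign. Put $p_P=\Pr[P\in L]$.

**Lemma S1** (cf. [9]). *For any ensemble of Clifford unitaries, $\mathcal M(P)=p_PP$. If every $p_P$ is positive, then $\|O\|_{\rm shadow}^2=\|\Gamma(O)\|_\infty$, with $\Gamma$ as in (2).*

*Proof.* Fix $U$ and let $x_P=\langle v|P|v\rangle$. If $P\notin L$, then $UPU^\dagger$ has zero diagonal, so $x_P=0$. If $P\in L$, then each basis vector $|v\rangle=U^\dagger|b\rangle$ is an eigenvector of $P$ with eigenvalue $x_P$. Thus

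$$
\sum_bx_Px_Q\,|v\rangle\langle v|=\mathbf 1[P,Q\in L]\;PQ. \tag{S3}
$$

Taking $Q=\mathbb I$ and averaging over $U$ gives $\mathcal M(P)=p_PP$. Consequently $\hat o=\sum_Pa_Px_P/p_P$. Squaring and using (S3) again gives $\mathbb E_U\sum_b\hat o^2|v\rangle\langle v|=\Gamma(O)$. So $\Gamma(O)\succeq0$ and $\mathbb E_\sigma[\hat o^2]=\operatorname{tr}(\sigma\Gamma(O))$. Maximize over $\sigma$. ∎

### B. Performance bound for random Clifford measurements

**Proposition S1.** *For random Clifford measurements, $\hat\rho=(d+1)|v\rangle\langle v|-\mathbb I$, and every traceless $O$ satisfies*

$$
\operatorname{tr}(O^2)\le\|O\|_{\rm shadow}^2\le3\operatorname{tr}(O^2).
$$

Passing to the traceless part deletes one term of (S2). Theorem S1 therefore applies to arbitrary observables with $3\operatorname{tr}(O_i^2)$ in place of the squared norm. The proof uses the following count twice.

**Lemma S2.** *Consider a random set of $2^m$ Pauli strings on $m\ge1$ qubits that always contains $\mathbb I$. Suppose its distribution is invariant under Clifford conjugation, with signs ignored. Then it contains any given string $P\ne\mathbb I$ with probability $1/(2^m+1)$.*

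*Proof.* Every $P\ne\mathbb I$ is conjugate to $Z_1=Z\otimes\mathbb I\otimes\cdots\otimes\mathbb I$. Indeed, single-qubit gates turn its non-identity factors into $Z$'s, CNOT gates remove all but one of them, and a swap moves the survivor to the first qubit. All $4^m-1$ probabilities are therefore equal, and their sum is $2^m-1$. ∎

*Proof of Proposition S1.* Replacing $U$ by $UV$, for a fixed Clifford $V$, conjugates $L$ and preserves its distribution. Lemma S2 gives $p_P=1/(d+1)$ for $P\ne\mathbb I$. Hence $\mathcal M^{-1}(A)=(d+1)A-\operatorname{tr}(A)\mathbb I$, and $F_{PP}=d+1$ for $P\ne\mathbb I$.

Next let $P,Q\ne\mathbb I$ be distinct and commuting, which forces $n\ge2$. After a conjugation we may assume $P=Z_1$. Then $Q$ equals $\mathbb I\otimes Q'$ or $Z\otimes Q'$, with $Q'\ne\mathbb I$.

Condition on $Z_1\in L$. All strings in $L$ then commute with $Z_1$, and $L$ is closed under multiplication by $Z_1$. So $L=\{\mathbb I,Z\}\otimes L'$ for a set $L'$ of $d/2$ strings on the other qubits. Clifford gates on those qubits fix $Z_1$ and thus preserve the conditional distribution. Lemma S2, now applied to $L'$, gives

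$$
\Pr[Q\in L\mid P\in L]=\frac1{d/2+1},\qquad\text{so}\qquad F_{PQ}=\kappa:=\frac{2(d+1)}{d+2}.
$$

If $P$ and $Q$ anticommute, then $F_{PQ}=F_{QP}=0$. Since $PQ+QP=0$, we may replace both weights by $\kappa$ without changing $\Gamma(O)$. For traceless $O$, all off-diagonal weights in (2) now equal $\kappa$, and

$$
\Gamma(O)=\kappa\,O^2+(d+1-\kappa)\sum_Pa_P^2\,\mathbb I
=\frac{d+1}{d+2}\Big(2O^2+\operatorname{tr}(O^2)\,\mathbb I\Big).
$$

Both inequalities follow from $\operatorname{tr}(O^2)/d\le\|O^2\|_\infty\le\operatorname{tr}(O^2)$. ∎

### C. Performance bound for random Pauli measurements

**Proposition S2.** *For random Pauli measurements, $\hat\rho=\bigotimes_j(3|v_j\rangle\langle v_j|-\mathbb I)$, where $|v\rangle=\bigotimes_j|v_j\rangle$. If $O$ acts on $k$ qubits, then $O$ and its traceless part both have squared shadow norm at most $4^k\|O\|_\infty^2$. If $O$ is a tensor product of $k$ single-qubit observables, then $\|O\|_{\rm shadow}^2\le3^k\|O\|_\infty^2$, with equality for Pauli strings of weight $k$.*

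*Proof.* Here $L=\bigotimes_j\{\mathbb I,W_j\}$, where the $W_j$ are independent and uniform in $\{X,Y,Z\}$. On one qubit, $L$ contains each of $X,Y,Z$ with probability $1/3$ and never contains two of them. By independence, $\mathcal M^{-1}$ is the tensor power of $A\mapsto3A-\operatorname{tr}(A)\mathbb I$, and

$$
F=f^{\otimes n},\qquad
f=\begin{pmatrix}1&1&1&1\\1&3&0&0\\1&0&3&0\\1&0&0&3\end{pmatrix}
\quad\text{in the order }\mathbb I,X,Y,Z.
$$

In particular, $\Gamma(A\otimes A')=\Gamma(A)\otimes\Gamma(A')$ and $\Gamma(\mathbb I)=\mathbb I$. We may therefore discard the qubits on which $O$ acts trivially and take $n=k$.

The matrix $F$ is symmetric and nonnegative, and each of its rows sums to $4^k$. By the triangle inequality and (S2),

$$
\|\Gamma(O)\|_\infty\le\sum_{P,Q}F_{PQ}\,\frac{a_P^2+a_Q^2}2=4^k\sum_Pa_P^2\le4^k\|O\|_\infty^2 .
$$

Passing to the traceless part only deletes $a_{\mathbb I}^2$ from the last sum.

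For a single-qubit observable $A$, formula (2) reads $\Gamma(A)=A^2+2(a_X^2+a_Y^2+a_Z^2)\mathbb I$. Its norm is at most $3\|A\|_\infty^2$, with equality for $X$, $Y$ and $Z$. Multiplying over the $k$ factors proves the last claim. ∎

This completes the proof of Theorem 1.

### D. A sharper bound for local observables

This subsection is not needed for Theorems 1 and 2.

**Proposition S3.** *For random Pauli measurements, every observable on $k$ qubits satisfies $\|O\|_{\rm shadow}^2\le(13/4)^k\|O\|_\infty^2$.*

*Proof.* Again take $n=k$. Let $\mathsf I$ and $\mathsf J$ be the $4\times4$ identity and all-ones matrices, and let $u=(3,-1,-1,-1)^T$. Then $3\mathsf I+\frac14\mathsf J-f=\frac14uu^T$. The eigenvalues of $f$ are $0,3,3,4$, so $0\preceq f\preceq3\mathsf I+\frac14\mathsf J$. Taking tensor powers,

$$
F\preceq\sum_{S\subseteq\{1,\dots,k\}}3^{|S|}\,4^{|S|-k}\;\mathsf I^{\otimes S}\otimes\mathsf J^{\otimes S^c}.
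$$

The linear map $G\mapsto\sum_{P,Q}G_{PQ}a_Pa_QPQ$ preserves the order of real symmetric matrices, because it sends $ww^T$ to $(\sum_Pw_Pa_PP)^2\succeq0$. Write $O=\sum_RR\otimes O_R$, where $R$ runs over the strings on $S$. The map sends $\mathsf I^{\otimes S}\otimes\mathsf J^{\otimes S^c}$ to

$$
\mathbb I\otimes\sum_RO_R^2=\mathbb I\otimes2^{-|S|}\operatorname{tr}_S(O^2)\preceq\|O\|_\infty^2\,\mathbb I .
$$

The weights $3^{|S|}4^{|S|-k}$ sum to $(13/4)^k$. ∎

Theorem S1 accepts this bound directly, with $c_i=0$.

**Remark** (the base exceeds 3). The three-qubit observable $O=(X\mathbb I\mathbb I+9\,XZZ+3\,YXX+3\,YYY)/10$ satisfies $O^2=\mathbb I$ and $\Gamma(O)=26.76\,\mathbb I+0.54\,\mathbb IZZ$. Its tensor powers on $k$ qubits have operator norm $1$ and squared shadow norm $27.3^{k/3}$, which is not $\mathcal O(3^k)$.

## 4. Information-theoretic lower bounds

### A. Detailed statement and proof idea

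Fix $T$ POVMs, each applied to its own copy of the state. A *predictor* receives the outcomes and a list of $M$ observables from a given class. For every state and every such list, it must return all $M$ expectation values to within $\epsilon$, with probability at least $1-\delta$.

A predictor can ignore extra information, so we may refine each POVM to rank one. Write the elements of the $t$-th POVM as $d\,w_{ty}|v_{ty}\rangle\langle v_{ty}|$, with unit vectors $v_{ty}$. Taking traces gives $\sum_yw_{ty}=1$. As in [1], the measurements are *local* if all $v_{ty}$ are product vectors.

**Theorem S2** (detailed version of Theorem 2). *Let $\epsilon,\delta\in(0,1/3]$ and put $\Lambda=\log\frac{4M}{9\delta}$, so that $\Lambda>\log M$.*

*(a) Suppose the measurements are local and $M\le3^k\binom nk$, where $1\le k\le n$. A predictor for $k$-local observables with $\|O\|_\infty\le1$ requires $T\ge3^k\Lambda/(9\epsilon^2)$.*

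*(b) Suppose $d\ge16$, $1\le B\le d$ and $M\le e^{d/32}$. A predictor for observables with $0\preceq O\preceq\mathbb I$ and $\operatorname{tr}(O^2)\le B$ requires $T\ge B\Lambda/(576\epsilon^2)$.*

The conditions on $M$ are those of [1], and $d\ge16$ is automatic in (b) once $M\ge2$. The ranges of $B$ and $\epsilon$ are implicit in [1], whose construction uses projectors of rank $B/4$ and mixing weight $3\epsilon$.

We measure how visible a state is against the maximally mixed state $\rho_0=\mathbb I/d$ by

$$
V(\rho)=\sum_{t=1}^T\sum_yw_{ty}\big(d\langle v_{ty}|\rho|v_{ty}\rangle-1\big)^2 .
$$

A predictor forces well-separated states to be visible on average. It then remains to find well-separated states that are not.

**Lemma S3.** *Suppose a predictor handles the list $O_1,\dots,O_M$. Suppose also that any two of the states $\rho_0,\rho_1,\dots,\rho_M$ differ by more than $2\epsilon$ in the expectation value of some observable on the list. Then $\frac1M\sum_{i=1}^MV(\rho_i)\ge\Lambda$.*

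*Proof.* Let $\Pr_i$ and $\mathbb E_i$ refer to measuring $\rho_i$. Let $E_i$ be the event that all predictions are within $\epsilon$ of the values for $\rho_i$. These events are disjoint and $\Pr_i[E_i]\ge1-\delta$. In particular, $\sum_{i\ge1}\Pr_0[E_i]\le\delta$.

For outcomes $y_1,\dots,y_T$, the likelihood ratio of $\rho_i$ against $\rho_0$ is $\ell_i=\prod_td\langle v_{ty_t}|\rho_i|v_{ty_t}\rangle$. Under $\Pr_0$, its factors are independent, have mean $1$, and have variances summing to $V(\rho_i)$. Hence $\mathbb E_0\ell_i^2\le e^{V(\rho_i)}$, and Cauchy–Schwarz gives

$$
\tfrac49\le{\Pr}_i[E_i]^2=\big(\mathbb E_0[\ell_i\mathbf 1_{E_i}]\big)^2\le e^{V(\rho_i)}\,{\Pr}_0[E_i].
$$

Therefore $\sum_{i\ge1}e^{-V(\rho_i)}\le9\delta/4$. The claim follows from convexity of $e^{-x}$. ∎

### B. Scaling in locality

*Proof of Theorem S2(a).* For a string $P$ of weight $k$, put $\rho_P=(\mathbb I+3\epsilon P)/d$. Then

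$$
V(\rho_P)=9\epsilon^2\sum_{t,y}w_{ty}\langle v_{ty}|P|v_{ty}\rangle^2 .
$$

Pure single-qubit states have Bloch vectors of length one. So for a product vector $v$, the numbers $\langle v|P|v\rangle^2$ sum to $1$ over the $3^k$ strings with a given support. The average of $V(\rho_P)$ over all $3^k\binom nk$ strings of weight $k$ is therefore $9\epsilon^2T/3^k$.

Take as observables the $M$ strings with the smallest $V(\rho_P)$, and take the corresponding states. The expectation value of $P$ is $3\epsilon$ in $\rho_P$ and $0$ in all the other states, including $\rho_0$. Lemma S3 gives $9\epsilon^2T/3^k\ge\Lambda$. ∎

### C. Scaling in Hilbert–Schmidt norm

*Proof of Theorem S2(b).* Put $r=\lceil B/32\rceil$. Either $r=1$ or $r\le B/16$, so $r\le B$ and $r\le d/16$. Draw independent, uniformly random rank-$r$ projectors $\Pi_1,\dots,\Pi_M$, and set

$$
O_i=\Pi_i,\qquad\rho_i=(1-3\epsilon)\,\mathbb I/d+3\epsilon\,\Pi_i/r .
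$$

For a fixed unit vector $v$, the variable $\zeta=\langle v|\Pi_i|v\rangle$ is distributed as the fraction of the squared length of a standard complex Gaussian vector that lies in its first $r$ coordinates. This is the $\mathrm{Beta}(r,d-r)$ distribution, whose moments are

$$
\mathbb E\,\zeta^m=\prod_{j=0}^{m-1}\frac{r+j}{d+j}. \tag{S4}
$$

*The states are hard to see.* We have $d\langle v|\rho_i|v\rangle-1=3\epsilon(d\zeta/r-1)$. By (S4),

$$
\mathbb E(d\zeta/r-1)^2=\frac{d(r+1)}{r(d+1)}-1\le\frac1r .
$$

Markov's inequality gives $\frac1M\sum_iV(\rho_i)\le18\epsilon^2T/r$ with probability at least $1/2$.

*The states are separated.* Fix $i\ne j$ and condition on $\Pi_j$. Expanding in an orthonormal basis of its range shows that the overlap $\operatorname{tr}(\Pi_i\Pi_j)/r$ is an average of $r$ variables, each distributed as $\zeta$. Take $m=\lceil d/8\rceil$. By convexity and (S4), the $m$-th moment of the overlap is at most $((r+m-1)/d)^m\le(3/16)^m$. Since $9/16<e^{-1/2}$, Markov's inequality gives

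$$
\Pr\big[\operatorname{tr}(\Pi_i\Pi_j)/r\ge1/3\big]\le(9/16)^m\le e^{-d/16}\le M^{-2}.
$$

There are fewer than $M^2/2$ pairs, so all overlaps are below $1/3$ with probability greater than $1/2$.

Some choice of projectors therefore has both properties. For this choice and distinct $i,j\ge1$,

$$
\operatorname{tr}\big(\Pi_i(\rho_i-\rho_j)\big)=3\epsilon\Big(1-\frac{\operatorname{tr}(\Pi_i\Pi_j)}r\Big)>2\epsilon,
\qquad
\operatorname{tr}\big(\Pi_i(\rho_i-\rho_0)\big)=3\epsilon\Big(1-\frac rd\Big)>2\epsilon .
$$

Lemma S3 gives $18\epsilon^2T/r\ge\Lambda$, and $r\ge B/32$ finishes the proof. ∎

## References

1. H.-Y. Huang, R. Kueng and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. 16, 1050 (2020); arXiv:2002.08953.
2. S. Aaronson, *Shadow tomography of quantum states*, STOC 2018; arXiv:1711.01053.
3. Z. Webb, *The Clifford group forms a unitary 3-design*, Quantum Inf. Comput. 16, 1379 (2016).
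4. H. Zhu, *Multiqubit Clifford groups are unitary 3-designs*, Phys. Rev. A 96, 062336 (2017).
5. R. Kueng and D. Gross, *Qubit stabilizer states are complex projective 3-designs*, arXiv:1510.02767.
6. L. Zambrano, *Classical shadows for non-i.i.d. quantum sources*, arXiv:2603.05137, Appendix E.
7. M. West, A. A. Mele, M. Larocca and M. Cerezo, *Real classical shadows*, arXiv:2410.23481.
8. M. West, M. Cerezo and M. Larocca, *Particle-preserving fermionic shadows with mode-independent sample complexity*, arXiv:2606.27254.
9. C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert and H. Pashayan, *Shallow shadows: Expectation estimation using low-depth random Clifford circuits*, arXiv:2209.12924.
10. A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983); M. Jerrum, L. Valiant and V. Vazirani, Theor. Comput. Sci. 43, 169 (1986).
11. K. Bu, D. E. Koh, R. J. Garcia and A. Jaffe, *Classical shadows with Pauli-invariant unitary ensembles*, arXiv:2202.03272.
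12. G. Cho, C. Oh and D. Kim, *Quantum state learning beyond approximate unitary designs*, arXiv:2609.39994.
13. D. G. Horvitz and D. J. Thompson, *A generalization of sampling without replacement from a finite universe*, J. Am. Stat. Assoc. 47, 663 (1952).
14. A. Lowe and A. Nayak, *Lower bounds for learning quantum states with single-copy measurements*, arXiv:2207.14438.
15. P. Hayden, D. Leung and A. Winter, *Aspects of generic entanglement*, Commun. Math. Phys. 265, 95 (2006).
16. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009), Chapter 2; A. Guntuboyina, IEEE Trans. Inf. Theory 57, 2386 (2011).
17. S. Chen, W. Gong and Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, FOCS 2024.
18. Z.-P. Xu, Q. Ye, J. Wang, G. Koßmann, A. Winter and R. Schwonnek, *Optimal strategies for shadow tomography with limited resources*, arXiv:2608.08429.
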